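\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A surface law for the number of prototypes kept by condensed nearest neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
I determine how many prototypes Hart's condensed nearest neighbor algorithm keeps when $n$ training points are drawn from a density $f$ on $\R^d$, $d\ge2$, and the classes meet along a piecewise smooth boundary $\Gamma$. The number has order $n^{1-1/d}$ and the error has order $n^{-1/d}$, even when $\Gamma$ is a hyperplane. After any fixed number of passes, the number of prototypes divided by $n^{1-1/d}$ converges to a universal positive constant times $\int_\Gamma f^{1-1/d}$. In the plane, limit laws of this form hold for both the size and the error of the algorithm run to termination.
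\end{abstract}

\section{Introduction}
The nearest neighbor (NN) rule labels a point by looking up the closest member of a stored set of prototypes. Hart's condensed nearest neighbor (CNN) algorithm \cite{Hart} is the oldest way of keeping that set small. It cycles through the training data and stores a point only when the current prototypes misclassify it. Its one-pass version is the online learner IB2 \cite{Aha}. The two basic questions about it are how many points it stores and how much accuracy it loses.

Christiansen \cite{Christiansen} bounded the number of stored points by a perceptron mistake bound, in which the sample size does not appear explicitly. Worst-case size bounds for other condensing methods are given in \cite{GKN} and \cite{FM}, and error and compression rates for net-based rules in \cite{KW}. Covering arguments like those of \cite{DS} give upper bounds for CNN. For the uncondensed rule on uniform data, the error is asymptotic to a constant times $n^{-1/d}$ times the area of the class boundary \cite{RSZ}. I know of no matching lower bound or limit theorem for CNN on noiseless random data.

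In this paper I prove both. For a piecewise smooth boundary, CNN stores $\Theta(n^{1-1/d})$ points and has error $\Theta(n^{-1/d})$ (Theorem \ref{thm:order}). So condensing preserves the error rate of NN, and the bound of \cite{Christiansen} must grow polynomially with $n$ even for linearly separable classes. Moreover, after $k$ passes the number of stored points is asymptotic to
\[
\gamma_{d,k}\,n^{1-1/d}\int_\Gamma f^{1-1/d},
\]
where $\gamma_{d,k}>0$ does not depend on the distribution (Theorem \ref{thm:main}). For $k=1$ this is also the number of mistakes of the online learner. In the plane the law holds for $k=\infty$, together with a law for the error.

The form of the result is familiar from the stabilization theory of stochastic geometry \cite{PY,Yukich}. The difficulty is to show that CNN is local at all. Two prototypes that are mirror images represent a flat boundary exactly. The algorithm can therefore stall over a large region, and a single new prototype can later upset that whole region. I show that long stalls are rare, that disturbances do not travel far, and that the algorithm forgets its past at almost every boundary point.

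\section{Condensed nearest neighbor}
Let $d\ge2$, and let $\Omega\subset\R^d$ be compact and convex with nonempty interior. Let $\mu$ be a probability measure on $\Omega$ whose density $f$ is continuous and positive there. Each point of $\Omega$ has a label from a finite set, and the label is locally constant outside a compact set $\Gamma\subset\Omega$. Write $\HH$ for $(d-1)$-dimensional area, and $B(z,r)$ for an open ball.

I call $z\in\Gamma$ \textbf{regular} if it is interior to $\Omega$ and, near $z$, the set $\Gamma$ is a $C^1$ graph with different labels on its two sides. I assume that $\Gamma$ is a Lipschitz image of a bounded subset of $\R^{d-1}$, that $\HH(\Gamma)>0$, and that the closed set $\Sigma$ of non-regular points of $\Gamma$ has $\HH(\Sigma)=0$. Corners and junctions of several classes are thus allowed. The \textbf{depth} of a point is its distance from $\Gamma$.

The training points $X_1,\dots,X_n$ are independent with law $\mu$. CNN starts with no prototypes. A \textbf{pass} visits $X_1,\dots,X_n$ in order, and stores each point that the current prototypes misclassify under the NN rule. The empty set misclassifies everything, and ties have probability zero. Let $P_n^k$ be the set stored after $k$ passes. Once a pass stores nothing the set never changes again, and I call it $P_n^\infty$. Let $E_n$ be the set of points misclassified by $P_n^\infty$, and let $\err_n=\mu(E_n)$.

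The upper bounds come from a standard packing argument and the leave-one-out argument used for support vectors \cite{Vapnik}.

\begin{lemma}\label{lem:pack}
There is a constant $C_\Gamma$, depending on the distribution, such that for all $r>0$ we have $\mu\{\mathrm{depth}\le r\}\le C_\Gamma r$ and
\[
|P_n^\infty\cap\{\mathrm{depth}>r\}|\le C_\Gamma r^{1-d},\qquad
n\,\E\mu(E_n\cap\{\mathrm{depth}>r\})\le C_\Gamma r^{1-d}.
\]
\end{lemma}
\begin{proof}
For $r\le\operatorname{diam}\Omega$, we can cover $\Gamma$ by $O(r^{1-d})$ balls of radius $r$. This gives the first claim. When a point is stored, no prototype is closer to it than its depth. So the prototypes with depth in $(r,2r]$ are $r$-separated, and there are $O(r^{1-d})$ of them. Summing over $r,2r,4r,\dots$ gives the second claim.

If $X_i\notin P_{n+1}^\infty$, then deleting $X_i$ does not change the output, which classifies $X_i$ correctly. Hence $(n+1)\E\mu(E_n\cap A)\le\E|P_{n+1}^\infty\cap A|$ for every Borel set $A$. This gives the third claim.
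\end{proof}

\section{Local bets}
It is convenient to make the first pass in continuous time. Let points arrive as a Poisson process of rate $\mu(dx)\,dt$, and take the first $n$ arrivals as the training set. Write $P(t)$ for the set stored by time $t$.

More generally, a \textbf{run} is the one-pass algorithm applied to any stream of labelled points, starting from any finite set $P(0)$. I always study a run in a region where its stream is Poisson, with spatial intensity again called $\mu$. I condition on $P(0)$ and on the stream outside that region.

What a run does in two disjoint balls is not independent. As a substitute I use a localized form of the upper probability of \cite{SV}. A \textbf{bet on} a bounded set $V$ is a nonnegative process
\[
Z_t=Z_0+\sum_{\text{arrivals }(x,u)\in V\times(0,t]}g(x,u)-\int_0^t\!\!\int_V g\,d\mu\,du,
\]
where $Z_0$ is constant and $g$ is predictable and locally bounded. The stake $g$ may depend on the past of the entire run. An event has \textbf{price at most $p$ in $V$} if some bet on $V$ has $Z_0\le p$ and satisfies $\liminf_{t\to\infty}Z_t\ge1$ on the event. Every event has price at most $1$.

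\begin{lemma}\label{lem:bets}
Prices obey the following rules.
\begin{enumerate}
\item[(a)] The probability of an event is at most its price. Price bounds add under unions. Price bounds in disjoint sets $V,V'$ multiply under intersections, giving a bound in $V\cup V'$.
\item[(b)] Let $A_u\subset V$ be predictable. The event that $\int\mu(A_u)\,du$ reaches $\lambda$ before any arrival $(x,u)$ has $x\in A_u$ has price at most $e^{-\lambda}$.
\item[(c)] Let $\phi,\psi$ be predictable, supported in $V$, with values in $[0,1]$, and let $\kappa\ge0$. Suppose the sum of $\psi$ over all arrivals never exceeds $N$, and $\int_0^t\!\int(\phi-\kappa\psi)\,d\mu\,du\le p$ for all $t$. Then the event that the sum of $\phi$ over all arrivals is at least $\lambda$ has price at most $(p+\kappa N)/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Bets are nonnegative local martingales, hence supermartingales, and sums of bets are bets. Bets on disjoint sets never jump together, so their product is a bet by integration by parts. This proves (a).

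For (b), take $Z_t=\exp(-\lambda+\int_0^t\mu(A_u)\,du)$. Set it to zero at the first arrival in $A_u$, and stop it if it reaches $1$.

For (c), take $Z_0=p+\kappa N$ and $g=\phi-\kappa\psi$. Then $Z_t$ is at least the sum of $\phi$ so far. Now divide by $\lambda$.
\end{proof}

I also use the martingale representation theorem for Poisson processes \cite{Bremaud} in the following form. Suppose an event is chosen at a stopping time and depends only on the later arrivals in $V$. Then from that time on, its conditional probability evolves as a bet on $V$.

\section{A surface law for prototype set size}
From now on $c$ and $C$ are positive constants that depend only on $d$, unless I say otherwise. Put $\beta=1/(6d+10)$.

I call a ball $B(z,r)$ \textbf{nearly flat} for a run if three things hold inside it. The stream is Poisson with rate between $1/2$ and $2$. The labels are $+$ and $-$ on the two sides of a graph through $z$ with Lipschitz constant at most $1/100$. And $P(0)$ has at most one point, which is correctly labelled. For a given center $z$, let $\tau(r)$ be the first time at which $\dist(z,P(t))\le r$.

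The first task is to show that prototypes keep approaching the boundary. If they stay away from $z$ for long, the classifier must be very accurate near $z$. That requires two prototypes at almost exactly the same distance, and such a coincidence is expensive.

\begin{lemma}\label{lem:stall}
Let $B(z,5s)$ be nearly flat and let $T\ge1$. The event that
\[
\tau(2s)\le\tau(4s)+Ts^{-d}<\infty
\quad\text{and}\quad
\tau(s)\ge\tau(2s)+T^{1-\beta}s^{-d}
\]
has price at most $CT^{-\beta}$ in $B(z,5s)$.
\end{lemma}
\begin{proof}
Rescale so that $s=1$. We may assume $T$ is large. Put $\theta=T^{2\beta-1}$ and $\delta=T^{-3\beta}$, and measure depth from the graph.

A \emph{probe} is a pair of points $a\pm ve$. Here $e$ is the vertical unit vector, $v\in(0,\theta)$, and $a$ is a point of the graph at horizontal distance at most $1/4$ from $z$. Weight probes uniformly in $v$ and in the horizontal coordinate of $a$. A probe is \emph{split} if its two ends have different nearest prototypes.

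The ends of a probe have different labels, so an unsplit probe has a misclassified end. Whenever fewer than half of the probes are split, the misclassified part of $B(z,1/2)$ therefore has measure at least $c\theta$. Nothing is stored there before $\tau(1)$. By Lemma \ref{lem:bets}(b), at price $\exp(-c\theta T^{1-\beta})$ we may assume that half of the probes are split at some time $t$ with $\tau(2)\le t<\tau(2)+T^{1-\beta}$.

Consider a probe that is split at time $t$. The distances of its two prototypes from $a$ are both within $2\theta$ of $\dist(a,P(t))$, so both prototypes lie in $B(z,4)$. At time $\tau(4)$ that ball held at most one prototype. So the later of the two, say $x$, was stored at a time $u\in(\tau(4),\tau(4)+2T]$, and
\begin{equation}\label{eq:shell}
\bigl|\,|x-a|-\rho\,\bigr|\le2\theta,\qquad\text{where }\rho=\dist(a,P(u-))\in[1/2,3].
\end{equation}
For $u$ in that interval and $x$ misclassified by $P(u-)$, let $\phi(x,u)$ be the fraction of probes satisfying \eqref{eq:shell}. Otherwise let $\phi=0$. The sum of $\phi$ over all arrivals is then at least $1/2$. To price this event, I bound the misclassified measure of a shell \eqref{eq:shell}.

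\emph{Shallow points.} The shell consists of spheres centered on the graph, whose meridians cross the graph steeply. Each sphere meets $\{\mathrm{depth}\le\delta\}$ in area at most $C\delta$. So this part of the shell has measure at most $C\theta\delta$.

\emph{Deep points.} Let $\psi(\cdot,u)$ be the indicator of the points of $B(z,9/2)$ that have depth greater than $\delta/2$ and are misclassified by $P(u-)$. The arrivals counted by $\psi$ are stored, so they are $\delta/2$-separated. Hence there are at most $N=C\delta^{-d}$ of them.

Let $x$ be a misclassified point of the shell with depth greater than $\delta$, and let $y$ be its nearest prototype. Then $|x-y|\ge\delta$. The segment of length $\delta/2$ from $x$ toward $y$ lies in the Voronoi cell of $y$ and has the label of $x$, so $\psi=1$ on it. In polar coordinates about $y$, this segment has weight at least $c\delta|x-y|^{d-1}$.

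On the other hand, a ray from $y$ meets the shell in at most two intervals, each of length at most $C\sqrt\theta$. In each interval, apply the last estimate to such an $x$ in the cell of $y$, as far from $y$ as possible. Integrating over rays and summing over cells, the deep misclassified part of the shell has measure at most $\kappa\int\psi\,d\mu$, where $\kappa=C\sqrt\theta/\delta$.

Lemma \ref{lem:bets}(c) now bounds the total price by
\begin{equation}\label{eq:three}
\exp(-c\theta T^{1-\beta})+CT\theta\delta+C\sqrt\theta\,\delta^{-d-1}.
\end{equation}
By the choice of $\beta$, this is at most $CT^{-\beta}$.
\end{proof}

\begin{lemma}\label{lem:hole}
Let $B(z,5R)$ be nearly flat, let $r\le R$, and let $T=tr^d\ge1$. Suppose $0\le u\le u'\le t$ and $u'-u\ge tT^{-\beta}/(1-2^{-d\beta})$. Then the event that $\dist(z,P(u))\le R$ and $\dist(z,P(u'))>r$ has price at most $CT^{-\beta}$ in $B(z,5R)$.
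\end{lemma}
\begin{proof}
Put $s_j=2^jr$ and $T_j=ts_j^d$ for $j\ge0$. On the event, the intervals $[\tau(2s_j),\tau(s_j))$ with $s_j<R$ cover $[u,u')$. Since $u'-u\ge\sum_jtT_j^{-\beta}$, one of them starts before $t=T_js_j^{-d}$ and has length at least $tT_j^{-\beta}$. Apply Lemma \ref{lem:stall} and sum over $j$.
\end{proof}

Given $M\ge2$ and $\xi\le1$, I call a set $P$ \textbf{clear at $z$ on scale $h$} if $\dist(z,P)\le Mh$, and the ball $B(z,\xi h)$ contains no point of $P$ and lies in a single Voronoi cell.

\begin{lemma}\label{lem:clear}
For every $\eps>0$ there are $M$ and $\xi$, depending only on $d$ and $\eps$, with the following property. Let $z\in\Gamma$ be regular and let $t$ be sufficiently large. With probability at least $1-\eps$, every set of arrivals before time $2t$ that contains $P(t)$ is clear at $z$ on scale $h=(tf(z))^{-1/d}$.
\end{lemma}
\begin{proof}
Change the unit of time so that $f(z)=1$, and fix $R$ such that $B(z,5R)$ is nearly flat. I first show that $\Pr(\dist(z,P(T))>R)\to0$ as $T\to\infty$. Constants in this step may depend on $z$ and on the distribution.

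Repeat the proof of Lemma \ref{lem:stall} on the time interval $[0,T]$, with probes in $B(z,R/2)$ and $\theta=\lambda/T$. The shells may now have any radius up to $\operatorname{diam}\Omega$, and $\psi$ ranges over all of $\Omega$. The estimate for deep points still holds, because $\Omega$ is convex and $f$ is bounded above and below.

For shallow points, let $A(a,\delta)$ be the supremum of the areas in which spheres centered at $a$ meet $\Omega\cap\{\mathrm{depth}\le\delta\}$. Distinct spheres meet in zero area, and $\HH(\Gamma)<\infty$. So for all but countably many $a$, every sphere about $a$ meets $\Gamma$ in zero area. The areas in question are upper semicontinuous in the radius, so Dini's theorem gives $A(a,\delta)\to0$ as $\delta\to0$ for these $a$. The average $\bar A(\delta)$ over probes also tends to zero. In place of \eqref{eq:three} we obtain
\[
\Pr(\dist(z,P(T))>R)\le e^{-c\lambda}+C\lambda\bar A(\delta)+C\sqrt{\lambda/T}\,\delta^{-d-1}.
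\]
Let $T\to\infty$, then $\delta\to0$, then $\lambda\to\infty$.

Lemma \ref{lem:hole} with $u=t/2$ and $u'=t$ now gives
\[
\limsup_{t\to\infty}\Pr(\dist(z,P(t))>Mh)\le CM^{-d\beta},
\]
where $C$ again depends only on $d$. Choose $M$ to make this less than $\eps/2$. List the number $0$ and the distances from $z$ of all arrivals in $B(z,2Mh)$ before time $2t$. The expected number of pairs in the list that differ by at most $2\xi h$ is at most $C M^{2d}\xi$. Choose $\xi$ to make this less than $\eps/2$. When neither bad event occurs, the conclusion holds.
\end{proof}

This already determines both rates.

\begin{theorem}\label{thm:order}
For every $1\le k\le\infty$ we have $\E|P_n^k|=\Theta(n^{1-1/d})$. Also $\E\err_n=\Theta(n^{-1/d})$.
\end{theorem}
\begin{proof}
For the upper bounds, use Lemma \ref{lem:pack} with $r=n^{-1/d}$.

For the lower bounds, apply Lemma \ref{lem:clear} with $\eps=1/3$ and $t=2n/3$. The $n$th arrival falls between $t$ and $2t$ with probability tending to one. So for each regular $z$ and large $n$, with probability at least $1/2$, both $P_n^1$ and $P_n^\infty$ are clear at $z$. In that case $B(z,Mh)$ contains a point of $P_n^1$. Also $P_n^\infty$ predicts a single label on $B(z,\xi h)$, so $n\mu(E_n\cap B(z,Mh))\ge c$.

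Integrate over $z$ in a compact set of regular points with positive area, using Fatou's lemma. Any given point lies in $B(z,Mh)$ only for a set of such $z$ of area $O(n^{1/d-1})$. Hence $\E|P_n^1|$ and $n\E\err_n$ are both at least a constant times $n^{1-1/d}$.
\end{proof}

For the limit law I need to control how far a disturbance travels. Let $H$ be the hyperplane $x_d=0$. A run is \textbf{flat on $B(0,\Lambda)$} if that ball is nearly flat, with graph $H$ and rate exactly $1$. For flat runs, depth means distance from $H$, and the \textbf{foot} of a point is its projection on $H$.

A point $y\in H$ is \textbf{$r$-shielded} by $P$ if each of the two open balls of radius $r$ tangent to $H$ at $y$ contains a point of $P$. Shielding is preserved when $r$ or $P$ grows. Fix a time $t$, and let $D(x)$ be the closed ball about $x$ of radius $\dist(x,P(t))$. I call $x$ \textbf{exposed} if $D(x)$ meets $H$. The following fact is immediate.
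\begin{quote}
$(*)$ Suppose the foot of $x$ is $r$-shielded by $P(t)$. If $x$ has depth at least $r$, then a shielding prototype is closer to $x$ than $H$ is, so $x$ is not exposed. Otherwise $D(x)$ has radius less than $2r$.
\end{quote}

Fix also a time interval $I$. A \textbf{chain} is a sequence of exposed points, all arriving during $I$, with $x_{i+1}\in D(x_i)$ for each $i$. For $z\in H$, I call $(z,r)$ \textbf{calm for $(t,I)$} if
\begin{itemize}
\item every point of $H\cap B(z,100r)$ is $r$-shielded by $P(t)$, and
\item no chain has its first foot in $B(z,10r)$ and its last foot outside $B(z,50r)$.
\end{itemize}

Let $Q_\Lambda$ be the run that starts empty, is flat on $B(0,\Lambda)$, and has no arrivals elsewhere. Up to scaling, it comes from the uniform distribution on a ball, so Lemma \ref{lem:clear} applies to it as $\Lambda\to\infty$. In particular, $\Pr(\dist(0,Q_\Lambda(u))\le\Lambda/10)\to1$ for each $u>0$. The next lemma is proved in Appendix \ref{app}. Put $\alpha=\beta/4$.

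\begin{lemma}\label{lem:calm}
There is $\eps_0\in(0,1)$, depending only on $d$, for which the following hold.
\begin{enumerate}
\item[(a)] Consider a run flat on $B(0,\Lambda)$. Let $z\in H$, $|z|\le\Lambda/20$, $r\le10^{-7}\Lambda$ and $|I|\le\eps_0t$. The probability that $\dist(0,P(t/4))\le\Lambda/10$ but $(z,r)$ is not calm for $(t,I)$ is at most $C(tr^d)^{-\alpha}$.
\item[(b)] If $d=2$, then for the runs $Q_\Lambda$,
\[
\lim_{r\to\infty}\ \sup_{z\in H}\ \limsup_{\Lambda\to\infty}\ \Pr\bigl((z,r)\text{ is not calm for }(1,[0,1])\bigr)=0.
\]
\end{enumerate}
\end{lemma}

Calmness keeps disagreements from spreading.

\begin{lemma}\label{lem:agree}
Suppose every point of $H\cap B(0,\rho)$ is within $r$ of some $z$ such that $(z,r)$ is calm for $(t,I)$. Consider two executions of the storing rule, in which all points of $B(0,2\rho)$ are labelled by their side of $H$. Suppose that inside $B(0,\rho)$ their prototype sets start out equal and contain $P(t)\cap B(0,\rho)$. Suppose also that inside $B(0,\rho)$ they make the same sequence of visits, all to points that arrived during $I$. Then their prototype sets remain equal in $B(0,\rho-100r)$.
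\end{lemma}
\begin{proof}
Let $x\in B(0,\rho-10r)$, and consider the first visit at which exactly one execution stores $x$. The prototypes shielding its foot are common to both executions. By $(*)$, the depth of $x$ is less than $r$, since otherwise both would classify it correctly. So $D(x)$ has radius less than $2r$, and contains the nearest prototype of $x$ in each execution.

One of these two prototypes has the wrong label, so $x$ is exposed. The two are distinct, so the closer one belongs to only one execution. It is therefore a point of $D(x)$ on which the executions disagreed earlier.

Start from a disagreement in $B(0,\rho-100r)$ and iterate. We move backward in time, so we must eventually leave $B(0,\rho-10r)$. Dropping the last point leaves a chain whose first and last feet are at least $86r$ apart. This contradicts calmness.
\end{proof}

Now I compare the real process with the flat model. Take a unit-rate Poisson process of triples $(x,t,m)\in\R^d\times[0,\infty)^2$, and obtain the real stream by keeping those with $m\le f(x)$. For a regular point $z$, put $h_n(z)=(nf(z))^{-1/d}$. The \textbf{reference stream} keeps the triples with $x\in B(z,\Lambda h_n(z))$ and $m\le f(z)$, and labels them by their side of the tangent plane at $z$.

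Use coordinates with origin $z$, tangent plane $H$, length unit $h_n(z)$ and time unit $n$. The reference stream is then the stream of $Q_\Lambda$. Let $Q_\Lambda^k$ be the result of $k$ passes over its arrivals during $[0,1]$.

\begin{lemma}\label{lem:forget}
Suppose $k<\infty$ or $d=2$. For every regular $z$ and every $R$,
\[
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\Pr\bigl(P_n^k\text{ and }Q_\Lambda^k\text{ differ in }B(0,R)\bigr)=0.
\]
\end{lemma}
\begin{proof}
The idea is to wait for a pattern of arrivals that restarts both runs from one common prototype. After that, the natural length scale shrinks faster than disagreements can close in.

Fix $\Lambda$. Since $f$ is continuous and $\Gamma$ is $C^1$ near $z$, with probability tending to one the real and reference streams coincide in $B(0,\Lambda)$ up to time $2$. The $n$th arrival time tends to $1$. So with probability tending to one, the training points in that ball are exactly the reference arrivals during $[0,1]$. I may therefore replace the real stream by the reference stream inside $B(0,\Lambda)$. Fix $\eps>0$, and first take $k=1$.

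\emph{Agreement persists.} Consider two runs flat on $B(0,1)$, with the same stream there and a common initial prototype in $B(0,1/10)$. Suppose they agree in $B(0,1)$ at a large time $T$. Put
\[
t_i=(1+\eps_0)^iT,\qquad\rho_i=t_i^{-1/(2d)},\qquad r_i=(\rho_i-\rho_{i+1})/100.
\]
The set $H\cap B(0,\rho_i)$ has an $r_i$-net of at most $C$ points $y$. By Lemma \ref{lem:calm}(a), every $(y,r_i)$ is calm for $(t_i,(t_i,t_{i+1}])$, except with probability $Ct_i^{-\alpha/2}$. Apply Lemma \ref{lem:agree} for each $i$ in turn. Except with probability $CT^{-\alpha/2}$, the runs agree in $B(0,t^{-1/(2d)}/2)$ at every time $t\ge T$. Choose $T$ so that this probability is below $\eps$ and $T^{1/(2d)}\ge2R$.

\emph{Agreement begins.} Take $M,\xi$ from Lemma \ref{lem:clear} and put $b=2+T(100/\xi)^d$. Make a trial at each of the times $u=b^{-J},\dots,b^{-1}$. With $h=u^{-1/d}$ and $\rho=\xi h/100$, let $A_u$ be the event that both of the following hold.
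\begin{itemize}
\item During $(u,2u]$, exactly two points arrive in $B(0,3Mh)$. The first has label $-$ and norm in $(10\rho,20\rho)$. The second has label $+$ and norm less than $\rho/10$.
\item During $(2u,bu]$, no point arrives in $B(0,4\rho)\setminus B(0,\rho)$.
\end{itemize}
For large $\Lambda$, the event $A_u$ is independent of the past at time $u$. By scaling, its probability $q>0$ does not depend on $u$. The trial \emph{succeeds} if $A_u$ occurs and both runs are clear at $0$ on scale $h$ at time $u$.

Suppose it succeeds. In either run, if the first point is stored, then it is the nearest prototype of the second. If it is not stored, then the cell containing both points has label $-$. So both runs store the second point. Until time $bu=2u+T\rho^{-d}$, each later arrival in $B(0,\rho)$ has its nearest prototype in $B(0,\rho)$. So the runs agree in that ball until then.

Condition on the first success being at $u$, on the past up to $2u$, and on the streams outside $B(0,\rho)$. The later arrivals in $B(0,\rho)$ are still Poisson. The previous step applies with length unit $\rho$ and time origin $2u$. In those units, time $1$ becomes $t=(1-2u)\rho^d\ge T$. So with conditional probability at least $1-\eps$, the runs agree at time $1$ out to radius $\rho t^{-1/(2d)}/2\ge t^{1/(2d)}/2\ge R$.

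It remains to find a success. By Lemma \ref{lem:clear} and Markov's inequality, for large $\Lambda$ and then large $n$, both runs are clear in at least half of the trials with probability at least $1-5\eps$. The probability that this happens and no trial succeeds is at most $(1-q)^{J/2}$. Choosing $J$ large proves the case $k=1$.

\emph{Later passes.} Apply the case $k=1$ with a large radius $R'$. For finite $k$, divide each later pass into $N=\lceil1/\eps_0\rceil$ equal intervals of arrival times. Apply Lemma \ref{lem:agree} to each interval in turn, with $P(t)=Q_\Lambda(1)$ and $r=R'/(200kN)$. The number of calmness conditions needed does not depend on $R'$. By Lemma \ref{lem:calm}(a), they all hold with probability tending to one as $\Lambda\to\infty$ and then $R'\to\infty$. The two outputs then agree in $B(0,R'/2)$.

For $d=2$ and $k=\infty$, apply Lemma \ref{lem:agree} once to all later passes, with $I=[0,1]$ and $r=R'/200$, and use Lemma \ref{lem:calm}(b).
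\end{proof}

Thus the prototypes near a regular point are almost a fixed function of the nearby data. Averaging along the boundary gives the main result.

\begin{theorem}\label{thm:main}
Let $S=\int_\Gamma f^{1-1/d}\,d\HH$. For every $d\ge2$ and $1\le k<\infty$ there is a constant $\gamma_{d,k}\in(0,\infty)$, not depending on the distribution, such that
\[
\frac{|P_n^k|}{n^{1-1/d}}\longrightarrow\gamma_{d,k}\,S\qquad\text{in }L^1.
\]
For $d=2$ there are absolute constants $\gamma_{2,\infty},\gamma'\in(0,\infty)$ such that
\[
\frac{|P_n^\infty|}{\sqrt n}\longrightarrow\gamma_{2,\infty}\,S
\quad\text{and}\quad
\sqrt n\,\err_n\longrightarrow\gamma' S\qquad\text{in }L^1.
\]
\end{theorem}
\begin{proof}
Let $\nu_n$ be the counting measure on $P_n^k$. For the last claim, let it instead be $n\mu$ restricted to $E_n$. In both cases $\E\nu_n\le n\mu$.

Fix $L\ge1$ and $\eta>0$, and let $\Gamma_\eta$ be the compact set of points of $\Gamma$ at distance at least $\eta$ from $\Sigma$. For $z\in\Gamma_\eta$, let $Z_n(z)$ be the cylinder centered at $z$, with axis normal to $\Gamma$, whose radius and half-height are $Lh_n(z)$. Let $v$ be the volume of a ball of radius $L$ in $\R^{d-1}$, and put $Y_n(z)=\nu_n(Z_n(z))/v$. By Fubini's theorem,
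\begin{equation}\label{eq:fubini}
\int_{\Gamma_\eta}Y_nf^{1-1/d}\,d\HH=n^{1/d-1}\int w_n\,d\nu_n,
\qquad
w_n(x)=\int_{\Gamma_\eta}\frac{\mathbf 1[x\in Z_n(z)]}{v\,h_n(z)^{d-1}}\,d\HH(z).
\end{equation}

The normal to $\Gamma$ and the density $f$ are uniformly continuous near $\Gamma_\eta$. So $w_n\le1+o(1)$ uniformly. Also $w_n\to1$ uniformly on the points at distance at least $2\eta$ from $\Sigma$ whose depth is at most $L(n\max f)^{-1/d}/2$.

Lemma \ref{lem:pack} controls the points of greater depth. For the points near $\Sigma$, I use \cite[3.2.39]{Federer}: if a compact set $F$ is a Lipschitz image of a bounded subset of $\R^{d-1}$, then its $r$-neighborhood has volume $(2\HH(F)+o(1))r$ as $r\to0$. Take $F=\{z\in\Gamma:\dist(z,\Sigma)\le3\eta\}$. It follows that the $L^1$ distance between \eqref{eq:fubini} and $n^{1/d-1}\nu_n(\Omega)$ is at most
\begin{equation}\label{eq:rest}
C'\bigl(L^{1-d}+L\,\HH(F)\bigr)+o(1),
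\end{equation}
where $C'$ depends only on the distribution.

Define $Y_n^\Lambda(z)$ in the same way as $Y_n(z)$, using $Q_\Lambda^k$ and the reference labels and intensity at $z$. Its law does not depend on $n$, on $z$, or on the distribution. Both variables have uniformly bounded second moments, because a cylinder holds a binomial or Poisson number of arrivals with bounded mean. So Lemma \ref{lem:forget} gives
\begin{equation}\label{eq:approx}
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\E|Y_n(z)-Y_n^\Lambda(z)|=0.
\end{equation}
In the case of the error, Lemma \ref{lem:clear} is also needed here. With high probability it supplies a prototype in $B(0,R/10)$ for some $R\ge10L$, and then the classifier on the cylinder is determined by the prototypes in $B(0,R)$.

By \eqref{eq:approx}, the mean $\E Y_n^\Lambda(z)$ is Cauchy as $\Lambda\to\infty$. Call its limit $\gamma(L)$. For distinct $z,z'$ and large $n$, the variables $Y_n^\Lambda(z)$ and $Y_n^\Lambda(z')$ are independent. So the variance of $\int_{\Gamma_\eta}Y_n^\Lambda f^{1-1/d}\,d\HH$ tends to zero. Together with \eqref{eq:approx} and dominated convergence, this shows that \eqref{eq:fubini} converges in $L^1$ to $\gamma(L)\int_{\Gamma_\eta}f^{1-1/d}\,d\HH$.

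Now let $\eta\to0$ in \eqref{eq:rest}, so that $\HH(F)\to0$. We obtain
\[
\limsup_{n\to\infty}\E\bigl|n^{1/d-1}\nu_n(\Omega)-\gamma(L)S\bigr|\le C'L^{1-d}.
\]
Hence $\gamma(L)$ converges as $L\to\infty$, and its limit is the required constant. It is positive by Theorem \ref{thm:order}.
\end{proof}

\section{Conclusion}
On noiseless data with a piecewise smooth boundary, CNN keeps a fraction of order $n^{-1/d}$ of the sample and retains the error rate of the full NN rule. By Theorem \ref{thm:main}, the leading term of its size after any fixed number of passes depends on the distribution only through a weighted area of the boundary. In particular, a flat boundary costs as much as a curved one of the same weighted area.

Two things are not settled here. The constants are obtained as limits, with no closed form. And for $d\ge3$, I have determined only the order of the size and error of the algorithm run to termination. The limit laws would follow in that case too if Lemma \ref{lem:calm}(b) held for $d\ge3$, but its proof uses that the boundary is a curve.

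\appendix

\section{Calm regions}\label{app}
Here I prove Lemma \ref{lem:calm}. Lemma \ref{lem:hole} puts prototypes near $H$, but they might be too shallow to shield it. So I first show that enough deep prototypes are stored as well. Put $K=10^5$.

\begin{lemma}\label{lem:shield}
Let $z\in H$, and suppose $B(z,20Kr)$ lies in a ball on which the run is flat. Let $T=tr^d\ge1$, and let $0\le u\le u'\le t$ with $u'-u\ge tT^{-\alpha}$. Consider the event that $\dist(z,P(u))\le Kr$ but some point of $H\cap B(z,Kr)$ is not $r$-shielded by $P(u')$. It has price at most $CT^{-\alpha}$ in $B(z,20Kr)$.
\end{lemma}
\begin{proof}
Rescale so that $r=1$ and $t=T$, and assume $T$ is large. By symmetry it is enough to treat the tangent balls on the $+$ side. Put
\[
\eps=T^{-\alpha/d},\quad s=\eps^{3/2},\quad\zeta=\eps^{1/(8d)},\quad s_i=2^{-i}s,\quad T_i=T^{(1-\beta/2)^{i-1}}.
\]
Choose $m\ge2$, depending only on $d$, such that $T_m\le\zeta^{-1/2}$. Let $u''=(u+u')/2$.

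Take an $\eps$-net of $H\cap B(z,K)$ with at most $C\eps^{1-d}$ points. For each net point choose $N=\lfloor\eps^{-1/2}/10\rfloor$ \emph{sites} $w\in H$. Choose them so that the balls $B(w,5s)$ are disjoint, lie within $\eps$ of the net point, and avoid $P(0)$.

The unit ball tangent to $H$ at $y$ contains every point whose foot is within $2\eps$ of $y$ and whose height is in $(4\eps^2,1]$. So it suffices that, for each net point, one of its site balls holds a $+$ prototype of height greater than $4\eps^2$ by time $u'$.

\emph{Every site is approached.} We have $Ts_m^d\ge T^{3/4}$, and there are at most $CT^\alpha$ sites. Apply Lemma \ref{lem:hole} at each, with $R=2K+1$. At total price $CT^{-2\alpha}$, we may assume that $\tau(s_m)\le u''$ at every site.

\emph{Most approaches include a jump.} Say a site $w$ \emph{jumps} when a newly stored point lowers $\dist(w,P)$ by at least $\zeta s$, to a value at most $s$. I claim that the event that $\tau(s_m)\le u''$, with no jump by time $u''$, has price $o(1)$ in $B(w,5s)$.

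Put $\Delta_i=s^d(\tau(s_i)-\tau(s_{i-1}))$. On the event, $\Delta_1\le T_1$. For $2\le i\le m$, apply Lemma \ref{lem:stall} at scale $s_i$ with parameter $2^{-id}T_{i-1}$. It shows that having both $\Delta_{i-1}\le T_{i-1}$ and $\Delta_i>T_i$ has price $o(1)$. So we may assume $\Delta_m\le\zeta^{-1/2}$.

With no jump, at least $2^{-m}/\zeta-1$ points must then arrive in $B(w,s)$ within time $\zeta^{-1/2}s^{-d}$ after $\tau(s_{m-1})$. By Lemma \ref{lem:bets}(c) with $\kappa=0$, this has price $O(\zeta^{1/2})$. The claim follows.

The sites of one net point have disjoint balls. So the event that half of them are approached without a jump has price at most $2^N16^{-N/2}=2^{-N}$.

\emph{A jump offers a chance of a deep prototype.} Just after a jump at $w$, the ball $B(w,\rho)$ with $\rho=\zeta s/2$ lies in the cell of the new prototype. It contains two disjoint balls of radius $\rho/3$ centered on $H$. One of them, say $B(w',\rho/3)$, contains no prototype.

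Call the jump \emph{productive} if, in the next $s^{-d}$ units of time, exactly two points arrive in $B(w,5s)$. I require both to lie in $B(w',\rho/12)$, the first to have label $-$, and the second to have height at least $\rho/24$. This has a fixed conditional probability $q\ge c\zeta^{2d}=c\eps^{1/4}$.

After a productive jump the second point is stored. Indeed, either the first point is stored and is its nearest prototype, or the cell containing both has label $-$. Its height exceeds $4\eps^2$. If the jump occurred by time $u''$, it is stored by time $u'$.

At each site, hold a bet at value $1$ until the first jump. If that jump occurs by time $u''$, let the bet follow the conditional probability that the jump is unproductive, divided by $1-q$. Multiply these bets over the sites of one net point. This shows that having $N/2$ such jumps, none of them productive, has price at most $(1-q)^{N/2}\le\exp(-c\eps^{-1/4})$. Summing over the net completes the proof.
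\end{proof}

The next argument follows Gou\'er\'e's renormalization for the Boolean model \cite{Gouere}, with prices in place of probabilities.

\begin{proof}[Proof of Lemma \ref{lem:calm}(a)]
Let $T_0$ be a large constant. We may assume $tr^d\ge T_0$. Choose scales $r_j=1000^jr_0$ with $r_J=r$ and $T_0\le tr_0^d<1000^dT_0$. Put
\[
a=1000^{-d\alpha},\qquad\pi_j=(tr_j^d)^{-\alpha}=a^j\pi_0,\qquad t_j=t(1+a^j)/2.
\]
For large $T_0$ we have $t_j-t_{j+1}\ge t\pi_j$. So Lemma \ref{lem:shield} applies at scale $r_j$ between these two times.

For $y\in H$, let $G_j(y)$ be the event that all of $H\cap B(y,100r_j)$ is $r_j$-shielded by $P(t_j)$. Let $F_j(y)$ be the event that $G_j(y)$ holds and the feet of some chain lead from $B(y,10r_j)$ out of $B(y,50r_j)$. Chains always refer to $(t,I)$. I bound the price of $F_j(y)$ in $B(y,2000r_j)$ by a number $p_j$, whenever that ball lies in $B(0,\Lambda)$.

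By $(*)$, the event $F_0(y)$ requires an arrival in $B(y,11r_0)$ during $I$. So we may take $p_0=C\eps_0T_0$.

Suppose $F_{j+1}(y)$ occurs. Then $\dist(y,P(t_{j+1}))<2r_{j+1}$, and $Kr_j=100r_{j+1}$. By Lemma \ref{lem:shield}, at price $C\pi_j$ we may assume that all of $H\cap B(y,100r_{j+1})$ is $r_j$-shielded by $P(t_j)$. By $(*)$, the steps of the chain there are shorter than $2r_j$.

Fix $r_j$-nets of the two spheres in $H$ about $y$ with radii $20r_{j+1}$ and $40r_{j+1}$. The chain crosses both spheres, so $F_j(y')\cap F_j(y'')$ occurs for some point $y'$ of the first net and $y''$ of the second. There are at most $C$ such pairs. The balls $B(y',2000r_j)$ and $B(y'',2000r_j)$ are disjoint and lie in $B(y,2000r_{j+1})$. So we may take
\[
p_{j+1}=C_1p_j^2+C_1\pi_j,
\]
with $C_1$ depending only on $d$. Choose $T_0$ so that $\pi_0\le a^2/(4C_1^2)$. Then choose $\eps_0$ so that $p_0\le2C_1\pi_0/a$. By induction, $p_j\le2C_1\pi_j/a$ for all $j$.

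Finally, suppose $\dist(0,P(t/4))\le\Lambda/10$. Lemma \ref{lem:hole} with $R=3\Lambda/20$ gives $\dist(z,P(t/2))\le r$, except with probability $C\pi_J$. Lemma \ref{lem:shield} then gives $G_J(z)$, except with probability $C\pi_J$. If $G_J(z)$ holds and $F_J(z)$ fails, then $(z,r)$ is calm.
\end{proof}

In the plane, one barrier on each side stops all chains, whatever the length of $I$.

\begin{proof}[Proof of Lemma \ref{lem:calm}(b)]
Identify $H$ with the real line. Fix $\eps>0$, and let $\Lambda$ be large compared with all other parameters. The shielding condition in the definition of calmness follows from part (a).

Take $L\ge1\ge\xi$ and $r\ge2L$. Call $w\in H$ \emph{promising} if the following hold at time $1/2$.
\begin{itemize}
\item Every $y\in H$ with $|y-w|<100r$ is $\max(L,|y-w|/50)$-shielded.
\item The arrivals in $B(w,100L)$ have depth greater than $\xi$, and their distances from $w$ differ pairwise by more than $2\xi$.
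\end{itemize}
Apply part (a) with $t=1/2$ at the scales $L,2L,4L,\dots$ up to $2r$. The first condition fails with probability at most $CL^{-2\alpha}+o(1)$ as $\Lambda\to\infty$. So we can choose $L$, and then $\xi$, independently of $r$, such that each $w$ is promising with probability at least $1-\eps$. For a promising $w$, the ball $B(w,\xi)$ lies in the cell of one prototype, which is within $2L$ of $w$.

Put $\omega=\xi/10$. Say $w$ \emph{receives a zigzag} if the arrivals in $B(w,100L)$ during $(1/2,1]$ are exactly $x_0,x_1,\dots,x_{\lceil20L/\omega\rceil}$, in this order, with $x_i$ within $\omega/100$ of $(w+i\omega,\,(-1)^i\omega/10)$. This event is independent of the past at time $1/2$, and its probability $q>0$ does not depend on $r$.

Suppose a promising $w$ receives a zigzag. Either $x_0$ is stored or its cell already has its label, so $x_1$ is stored. Each later $x_i$ has $x_{i-1}$ as its nearest prototype, and is stored too. Afterwards every point of $[w+L,w+19L]$ is $\xi$-shielded.

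An arrival with its foot in that interval is either a stored zigzag point or has depth greater than $\xi$. In both cases it is not exposed. By $(*)$, a step of a chain from a foot $y$ with $|y-w|<100r$ is shorter than $2\max(L,|y-w|/50)$, so it cannot jump over the interval. Thus no chain passes the interval from such a foot.

Take points $w$ spaced $200L$ apart on each side of $z$, at distances between $20r$ and $40r$. By Markov's inequality, with probability at least $1-4\eps$, half of those on each side are promising. They receive zigzags independently, and their number tends to infinity with $r$. So with probability at least $1-4\eps-o(1)$ there is a barrier on each side of $z$. No chain then leads from $B(z,10r)$ out of $B(z,50r)$.
\end{proof}

\end{document}
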